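\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\title[Last-iterate convergence of Inf-Sup networks]
{Boundary damping and last-iterate convergence of Inf-Sup neural networks for high-dimensional PDE problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Saddle point formulations are a popular basis for neural solvers of high dimensional partial differential equations, but gradient descent--ascent may cycle when the loss is linear in the dual variable. The Inf-SupNet of Huo and Liu has such a loss, and its known error bounds contain an uncontrolled training error. We prove that its original training algorithm works. For two-layer $\tanh$ networks with all parameters trained, the last iterate of stochastic descent--ascent reaches any prescribed residual for linear second order problems with smooth solutions. The step size is constant, and there is no averaging, restart, projection or regularization. For the Poisson equation on an arbitrary domain, the widths and the number of steps are polynomial in the inverse accuracy and in a kernel norm of the solution, uniformly in the dimension. Convergence is a finite width effect. The error obeys a wave equation damped only through the boundary, and the random fluctuation of a multiplier network of width $m$ makes every relevant mode visible there. We give a Poisson problem for which training is periodic at infinite width and needs time of order $m$ at width $m$, which matches the upper bound.
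\end{abstract}

\maketitle

\section{Introduction}

Neural networks provide mesh-free trial functions for partial differential equations (PDEs) in high dimensions. They can be trained by minimizing a residual \cite{RPK} or an energy \cite{EY}, or against a second network that tests the equation \cite{ZBYZ}. For the problem $\cA u=f$ in $\Omega$, $\cB u=g$ on $\partial\Omega$, Huo and Liu \cite{HL} proposed a method of the last kind, Inf-SupNet, based on
\[
\inf_u\sup_v\ \tfrac12\|\cB u-g\|_{\partial\Omega}^2+(\cA u-f,v)_\Omega .
\]
Both $u$ and the multiplier $v$ are networks, trained by stochastic gradient descent--ascent (GDA). In \cite{HL}, and in its extension to other linear problems by Chen and Liu \cite{CL}, the error is bounded by an approximation error, a sampling error and the duality gap of the trained pair. The concluding section of \cite{HL} asks for an analysis of the training error and for an a priori estimate.

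Neither can be read off from the duality gap. The loss is affine in $v$, so with unrestricted output weights the gap is infinite unless the sampled residual is orthogonal to the whole multiplier class. There is also a reason to doubt convergence. If the hidden layers are frozen and the step size tends to zero, the error $e$ in the output weights of $u$ satisfies
\begin{equation}\label{wave}
\ddot e+\sB^*\sB\,\dot e+P^*Pe=0 .
\end{equation}
Here $\sB$ is the boundary operator and $P$ is the matrix of the form $(\cA u,v)_\Omega$. This is a wave equation damped only through the boundary. An eigenvector of $P^*P$ with zero boundary data oscillates forever. We shall see that such modes exist for infinitely wide networks.

We show that the randomness of a multiplier network of finite width removes these modes, with a bound that does not depend on the dimension. This answers both questions for two-layer networks.

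{\bf Contribution.} The results concern Algorithm 1 of \cite{HL}, with all parameters trained and with arbitrary batch sizes.
\begin{itemize}
\item We prove an a priori bound for the last iterate (Theorems \ref{thm:error} and \ref{thm:main}). For the Poisson problem on any domain in the unit ball of $\R^d$, residual $\varepsilon$ is reached with probability $1-\delta$ at a cost $d\,(R/\varepsilon\delta)^{C}$. Here $R$ is a kernel norm of the solution and $C$ is an absolute constant.
\item We obtain convergence for every linear second order problem with a smooth solution, including time-dependent ones, under an initialization that does not depend on $f$ and $g$.
\item We prove a dimension-free observability inequality for sample covariance matrices whose coordinates may be strongly dependent (Theorem \ref{thm:obs}). This is the main tool.
\item We construct a Poisson problem for which the iterates oscillate for a time proportional to the width of the multiplier network (Theorem \ref{thm:example}). Thus the dependence of our training time on this width is sharp, and the result cannot be obtained from convergence of the infinite width dynamics.
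\end{itemize}

\subsection*{Related work} We discuss error bounds, min-max training and random matrices.

\subsection*{Error Bounds:} For weak adversarial networks, quasi-optimality under a stability condition is proved in \cite{BBH}. Convergence of a preconditioned primal-dual flow in continuous time is studied in \cite{LOL}, and \cite{CSWW} treats adversarial training through the neural tangent kernel. For residual minimization, where there is no adversary, finite width guarantees for gradient methods are given in \cite{NM,ZG}. Our networks stay in the lazy regime \cite{COB}, in which hidden weights move little.

\subsection*{Min-Max Training:} Alternating GDA cycles on bilinear games \cite{BGP}. The global results for neural networks in \cite{Liao,Zhu} concern losses with a concave quadratic term in the adversary, and \cite{PV} assumes strong convexity and concavity in the network outputs. The inf-sup loss has no curvature in $v$, and none in the directions $u$ with $\cB u=0$. The reading of multiplier methods as damped oscillators goes back to \cite{PB}.

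The closest work is that of Wang and Chizat \cite{WC}. They show that descent--ascent converges locally when no eigenvector of the skew part of the Jacobian lies in the kernel of the symmetric part. This is the Hautus test \cite{Ha}. They observe that it holds generically, and estimate the rate when the symmetric part is small and the singular vectors of the coupling are Haar distributed. In our problem the coupling is dictated by the PDE, and it concentrates around an operator that can fail the test. We need a quantitative test for this coupling, and a global argument.

\subsection*{Random Matrices:} Eigenvalue gaps and controllability have been studied for matrices built from independent entries \cite{NTV,CLOS,OT}. The coordinates of our random vectors are all functions of one neuron. We replace independence by a lower bound for products of analytic functions.

\subsection*{Organization} Section 2 describes the method. Section 3 proves the observability inequality and verifies its hypothesis for $\tanh$ neurons. Section 4 contains the error analysis, with the error dynamics in Section 4.1 and explicit bounds in Section 4.2. The oscillating example is in Section 5, and Section 6 concludes.

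\noindent\textbf{Notations.} The norms $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$ are the $L^2$ norms for the uniform probability measures on $\Omega$ and $\Gamma$. We write $|\cdot|$ for the Euclidean norm. For operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert--Schmidt norms. Unless stated otherwise, $C,c>0$ depend only on the moment in \eqref{moment}. In particular they do not depend on $d$, $\Omega$ or the widths.

\section{The Method}

\subsection{The inf-sup formulation}
Let $\Omega$ be a Lipschitz domain contained in the unit ball of $\R^d$, and let $\Gamma\subset\partial\Omega$ have positive surface measure. We consider
\begin{equation}\label{pde}
\begin{aligned}
\cA u&:=-\tr(A_2\nabla^2u)+A_1\cdot\nabla u+A_0u=f&&\text{in }\Omega,\\
\cB u&:=B_0u+B_1\partial_nu=g&&\text{on }\Gamma .
\end{aligned}
\end{equation}
The coefficients are measurable, $A_2$ is symmetric, and $\|A_2\|,|A_1|,|A_0|,|B_0|,|B_1|\le1$ pointwise. Ellipticity is not assumed, so $\Omega$ may be a space-time cylinder and $\Gamma$ its parabolic boundary. The loss is
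\begin{equation}\label{loss}
\mathcal L(u,v)=\tfrac12\|\cB u-g\|_\Gamma^2+(\cA u-f,v)_\Omega .
\end{equation}
The loss in \cite{HL} uses unnormalized measures. Up to a constant factor, it is \eqref{loss} with $\cA$ and $f$ multiplied by $|\Omega|/|\partial\Omega|$.

\subsection{Neural networks}
Let $\sigma=\tanh$. For $\omega=(w,\beta)\in\R^d\times\R$ put $\phi_\omega(x)=\sigma(w\cdot x+\beta)$ and $\Lambda(\omega)=(1+|w|)^2$. The networks are
\[
u_\theta=\sum_{j=1}^Ma_j\phi_{\omega_j},\quad\theta=(a_j,\omega_j)_{j\le M},\qquad
v_\tau=\sum_{i=1}^mc_i\phi_{\omega_i'},\quad\tau=(c_i,\omega_i')_{i\le m}.
\]
Initially $a_j=c_i=0$, and the hidden parameters are independent with $\omega_j\sim\rho$ and $\omega_i'\sim\mu$. Here $\mu$ is the uniform law on $[-d^{-1/2},d^{-1/2}]^d\times[-3,3]$, and $\rho$ is any law with
\begin{equation}\label{moment}
\int\Lambda^4\,d\rho<\infty .
\end{equation}
The basic choice is $\rho=\mu$, for which $\Lambda\le4$ and the constants $C,c$ are absolute.

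We assume that \eqref{pde} has a solution of the form
\begin{equation}\label{class}
u^*=\int a^*(\omega)\phi_\omega\,d\rho(\omega),\qquad\int|a^*|^2\Lambda^2\,d\rho\le R^2,\qquad R\ge1 .
\end{equation}
Then $|f|,|g|\le CR$. For $\rho=\mu$, this is a bound on the norm of $u^*$ in the reproducing kernel Hilbert space of the initialization, up to a factor $4$. If $\rho$ has a polynomially decaying density, every smooth function has such a representation (Lemma \ref{lem:smooth}).

We shall use the Hilbert--Schmidt operators
\[
Fr(\omega)=(r,\phi_\omega)_\Omega,\qquad F_\cA r(\omega)=(r,\cA\phi_\omega)_\Omega,\qquad F_\cB\psi(\omega)=(\psi,\cB\phi_\omega)_\Gamma .
\]
The first takes values in $L^2(\mu)$ and the other two in $L^2(\rho)$; the norms of these spaces are written $\|\cdot\|$. The operator $F$ is injective. Indeed, if $Fr=0$, differentiation in $w$ at $w=0$ shows that all moments of $r$ vanish, because no derivative of $\sigma$ vanishes identically on $[-3,3]$.

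\subsection{The training algorithm}
Let $\hat L(\theta,\tau)$ be $\mathcal L(u_\theta,v_\tau)$ with the two integrals replaced by averages over the current sample. Algorithm \ref{alg} is the one proposed in \cite{HL}. We denote by $(u_n,v_n)$ the networks after $n$ iterations.

\begin{algorithm}[ht]
\caption{Stochastic descent--ascent for Inf-SupNet}\label{alg}
\begin{algorithmic}
\FOR{$n=0,1,2,\dots$}
\STATE Draw $N\ge1$ points in $\Omega$ and $N_b\ge1$ points on $\Gamma$, uniformly and independently.
\STATE Repeat $k$ times: $\tau\gets\tau+\eta\nabla_\tau\hat L(\theta,\tau)$.
\STATE Repeat $\ell$ times: $\theta\gets\theta-\eta\nabla_\theta\hat L(\theta,\tau)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout the paper the parameters satisfy
\begin{equation}\label{param}
M\ge m^4,\qquad km=\ell M,\qquad h:=\eta km\le m^{-6}.
\end{equation}
An example is $M=m^4$, $k=m^3$, $\ell=1$, $\eta=m^{-10}$. We call $nh$ the training time.

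\section{Theoretical results}

The matrix $P^*P$ in \eqref{wave} is an average of $m$ independent rank one matrices, one for each neuron of the multiplier network. We show that none of its approximate eigenvectors above a given level is nearly orthogonal to a prescribed vector.

\subsection{Observability of a sample covariance matrix}
Let $q_1,\dots,q_m$ be independent copies of a random vector $q\in\R^M$ with $|q|\le1$. Put
\[
\Sigma=\E\,qq^T,\qquad\Sigma_m=\frac1m\sum_{i=1}^mq_iq_i^T .
\]
We assume that for some $p\ge1$, all $0<t\le\frac12$ and all $|x|,|y|\le1$,
\begin{equation}\label{product}
x\cdot\Sigma x\ge t,\quad y\cdot\Sigma y\ge t\quad\Longrightarrow\quad\E\,(q\cdot x)^2(q\cdot y)^2\ge t^p .
\end{equation}

\begin{theorem}\label{thm:obs}
There is an absolute constant $\alpha_0\in(0,1)$ with the following property. Assume \eqref{product}. Let $0<\alpha\le\alpha_0$, $|b|\le1$, $b\cdot\Sigma b\ge\alpha$ and $m\ge\alpha^{-16p-32}$. Then, with probability at least $1-\alpha$,
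\begin{equation}\label{hautus}
|(\Sigma_m-\lambda)x|+|b\cdot x|\ge\frac{\alpha^{8p+16}}{\sqrt m}\,|x|\qquad\text{for all }x\in\R^M\text{ and }\lambda\ge\alpha .
\end{equation}
\end{theorem}

The matrix $\Sigma$ may have multiple eigenvalues, and eigenvectors orthogonal to $b$. The proof has two steps. We first show that sampling separates the eigenvalues. We then show that a small fraction of the sample moves each eigenvector off the hyperplane $b^\perp$.

Write $V(x,y)=\operatorname{Var}\big((q\cdot x)(q\cdot y)\big)$. Both steps use the following consequence of \eqref{product}. Let $X$ be symmetric with $\|X-\Sigma\|\le\alpha^{6p}$, let $e$ be a unit eigenvector of $X$, and let $y\perp e$ with $|y|\le1$. Then $|e\cdot\Sigma y|\le\alpha^{6p}$, and hence
\begin{equation}\label{variance}
e\cdot Xe\ge2\alpha^4,\quad y\cdot Xy\ge2\alpha^4\quad\Longrightarrow\quad V(e,y)\ge\alpha^{4p}-\alpha^{12p}\ge\tfrac12\alpha^{4p}.
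\end{equation}

\subsubsection*{Separation of the eigenvalues}
Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\Sigma_m$, with a measurable choice of orthonormal eigenvectors $e_1,\dots,e_M$.

\begin{lemma}\label{lem:gap}
For $1\le j<M$,
\[
\E\,\frac{V(e_j,e_{j+1})}{\lambda_j-\lambda_{j+1}+3/m}\le\sqrt{jm}.
\]
\end{lemma}

\begin{proof}
We resample one vector, as in Stein's method of exchangeable pairs. Let $I$ be uniform on $\{1,\dots,m\}$, let $q'$ be a further copy of $q$, and put $D=(q'q'^T-q_Iq_I^T)/m$. Then $\|D\|\le1/m$, and $\Sigma_m+D$ has the law of $\Sigma_m$.

Let $\mathcal S(X)$ be the sum of the $j$ largest eigenvalues of $X$. By Ky Fan's principle it is the largest trace of a compression of $X$ to a $j$-dimensional subspace. Let $\Pi$ be the projection onto the span of $e_1,\dots,e_j$, and let $\xi=e_j\cdot De_{j+1}$. For $\xi\ne0$, a symmetric $2\times2$ matrix with diagonal entries $a,a'$ and off-diagonal entry $\xi$ has largest eigenvalue at least $a+\xi^2/(|a-a'|+|\xi|)$. We use the subspace spanned by $e_1,\dots,e_{j-1}$ and the best vector in the span of $e_j,e_{j+1}$, and obtain
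\[
\mathcal S(\Sigma_m+D)-\mathcal S(\Sigma_m)\ge\tr(\Pi D)+\frac{\xi^2}{\lambda_j-\lambda_{j+1}+3/m}.
\]
The left side has mean zero. Since $\E\|\Sigma_m-\Sigma\|_{HS}^2\le1/m$,
\[
\E\tr(\Pi D)=\frac1m\E\tr\big(\Pi(\Sigma-\Sigma_m)\big)\ge-\sqrt j\,m^{-3/2}.
\]
Finally, the mean of $\xi^2$ given $q_1,\dots,q_m$ and $I$ is at least $m^{-2}V(e_j,e_{j+1})$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:obs}.}
Set
\[
\gamma=\frac{\alpha^{4p+4}}{\sqrt m},\qquad m_1=\lceil\alpha^{12p+24}m\rceil,\qquad
\varepsilon=\frac{\sqrt{m_1}}{\alpha^2m},\qquad\kappa=\frac{\varepsilon^2}{\gamma}.
\]
Then $\alpha^{2p+6}\le\varepsilon/\gamma\le2\alpha^{2p+6}$, $m_1\ge\alpha^{-4p-8}$ and $\kappa\ge\alpha^{8p+16}m^{-1/2}$. Write $\Sigma_m=H+W$, where
\[
W=\frac1m\sum_{i>m-m_1}(q_iq_i^T-\Sigma).
\]
The matrices $H$ and $W$ are independent, $H\ge0$ and $\tr H\le1$. By Chebyshev's inequality, outside an event of probability at most $3\alpha^4$,
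\begin{equation}\label{close}
\|\Sigma_m-\Sigma\|\le\alpha^{6p},\qquad\|H-\Sigma\|\le\alpha^{6p},\qquad\|W\|\le\varepsilon .
\end{equation}

Suppose that \eqref{close} holds, that $\lambda_{j+1}\ge\alpha/8$ and that $\lambda_j-\lambda_{j+1}\le2\gamma$. Then $j\le8/\alpha$. By \eqref{variance} and $3/m\le\gamma$, the quotient in Lemma \ref{lem:gap} is at least $\alpha^{4p}/(6\gamma)$. By Markov's inequality this has probability at most $6\sqrt j\,\alpha^4$, and the sum over $j\le8/\alpha$ is at most $C\alpha^{5/2}$.

Call $H$ \emph{good} if $\|H-\Sigma\|\le\alpha^{6p}$ and each eigenvalue of $H$ in $[\alpha/2,1]$ is simple and at distance at least $\gamma$ from the others. By Weyl's inequality, $H$ is good and $\|W\|\le\varepsilon$ with probability at least $1-C\alpha^{5/2}$.

Fix a good $H$. For an eigenvalue $\lambda_*\ge\alpha/2$ of $H$ with unit eigenvector $e$, define $y\perp e$, $Y$ and $X$ by
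\[
b=(b\cdot e)e+(H-\lambda_*)y,\qquad Y=1+|y|,\qquad X=b\cdot e-y\cdot We .
\]
We have $|y|\le1/\gamma$. We claim that if $\|W\|\le\varepsilon$ and \eqref{hautus} fails, then one of these eigenvalues satisfies
\begin{equation}\label{smallX}
|X|\le26\,Y\kappa .
\end{equation}
Indeed, take a unit vector $x$ and $\lambda\ge\alpha$ with $|(\Sigma_m-\lambda)x|+|b\cdot x|\le\kappa$. Since $\kappa\le\varepsilon$, we have $|(H-\lambda)x|\le2\varepsilon$. So $H$ has an eigenvalue $\lambda_*\ge\alpha/2$ with $|\lambda-\lambda_*|\le2\varepsilon$. Write $x=te+x'$ with $x'\perp e$. Then $|x'|\le4\varepsilon/\gamma$ and $|t|\ge\frac12$. From $b\cdot x=t\,b\cdot e+y\cdot(H-\lambda_*)x$ we get
\[
tX=b\cdot x-y\cdot(\Sigma_m-\lambda)x+y\cdot Wx'-(\lambda-\lambda_*)\,y\cdot x' .
\]
The right side is at most $Y(\kappa+12\varepsilon^2/\gamma)=13Y\kappa$ in absolute value, which proves the claim.

It remains to bound the probability of \eqref{smallX}, given $H$. If $|b\cdot e|\ge\alpha$ and $\|W\|\le\varepsilon$, then \eqref{smallX} is impossible, because $|y\cdot We|+26Y\kappa\le\varepsilon/\gamma+52(\varepsilon/\gamma)^2<\alpha$.

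Let $|b\cdot e|<\alpha$ and put $b'=(H-\lambda_*)y$. The spectrum of $H$ lies in $[0,1]$, so expansion in its eigenvectors gives
\[
y\cdot Hy\ge b'\cdot Hb'=b\cdot Hb-\lambda_*(b\cdot e)^2\ge\alpha/2 .
\]
Also $y\cdot Hy=\lambda_*|y|^2+b\cdot y\ge\frac\alpha2|y|^2-|y|$. We use the first bound if $|y|\le4/\alpha$ and the second otherwise. In both cases $y\cdot Hy\ge\alpha^3Y^2/50$. Hence $V:=V(e,y/Y)\ge\frac12\alpha^{4p}$ by \eqref{variance}.

Given $H$, the variable $m\,y\cdot We/Y$ is a sum of $m_1$ independent, identically distributed, centered variables, each bounded by $2$ and of variance $V$. By the Berry--Esseen theorem, \eqref{smallX} has conditional probability at most
\[
\frac{C(m\kappa+1)}{\sqrt{m_1V}}\le C\alpha^{-2p}\Big(\frac{\varepsilon}{\alpha^2\gamma}+\frac1{\sqrt{m_1}}\Big)\le C\alpha^4 .
\]
There are at most $2/\alpha$ eigenvalues to consider. The total probability of failure is therefore at most $C\alpha^{5/2}$, which is at most $\alpha$ if $\alpha_0$ is small. \qed

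\subsection{The product inequality for tanh neurons}
The next lemma will give \eqref{product}. It is related to the dimension-free sublevel set estimates of \cite{NSV}. The proof joins two independent samples by a path along which the law is constant, a device due to Maurey and Pisier in the Gaussian case \cite{Pi}.

\begin{lemma}\label{lem:product}
There is an absolute constant $p_0\ge1$ such that, whenever $\|r_1\|_\Omega,\|r_2\|_\Omega\le1$,
\[
\int|Fr_1|^2|Fr_2|^2\,d\mu\ge\big(\|Fr_1\|\,\|Fr_2\|\big)^{2p_0}.
\]
\end{lemma}

\begin{proof}
Let $(X,Y)$ be a uniformly distributed orthonormal pair in $\R^3$, and let $\Theta$ be independent with density $\frac12\sin\Theta$ on $[0,\pi]$. For each real $t$ the point $X\cos(\Theta t)+Y\sin(\Theta t)$ is uniform on the sphere, and the points at $t=0$ and $t=1$ are independent. The first coordinate is therefore uniform on $[-1,1]$. It is an entire function of $t$, with imaginary part at most $\sinh(\pi|\operatorname{Im}t|)$ in absolute value.

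Take $d+1$ independent copies of this coordinate and rescale them. This gives a path $\omega(t)=(w(t),\beta(t))$ with $\omega(t)\sim\mu$ for real $t$, and with $\omega(0)$ and $\omega(1)$ independent. For $|x|\le1$ and $|\operatorname{Im}t|<1/20$,
\[
|\operatorname{Im}(w(t)\cdot x+\beta(t))|\le4\sinh(\pi/20)<\pi/4 .
\]
Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, the functions $\varphi_i(t)=Fr_i(\omega(t))$ are holomorphic and bounded by $1$ in this strip. Jensen's inequality and Lemma \ref{lem:log} give
\[
\int_0^1|\varphi_1\varphi_2|^2dt\ge\exp\int_0^1\log|\varphi_1\varphi_2|^2dt\ge|\varphi_1(0)|^{2p_0}|\varphi_2(1)|^{2p_0}.
\]
We take expectations, and use independence and Jensen's inequality on the right.
\end{proof}

\section{Error analysis}

The PDE enters the estimate through three quantities. The first is the \emph{coupling constant}
\[
\chi=\|FF_\cA^*F_\cB\| .
\]
Since $F$ is injective, $\chi>0$ exactly when the kernel of $F_\cA^*F_\cB$,
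\begin{equation}\label{kernel}
\mathcal C(x,y)=\int\cA\phi_\omega(x)\,\cB\phi_\omega(y)\,d\rho(\omega),
\end{equation}
is not zero almost everywhere on $\Omega\times\Gamma$. This says only that a gradient step on the boundary loss can change the interior residual. It is not a condition on the individual modes.

The other two quantities convert tested residuals into $L^2$ residuals:
\begin{align*}
\vartheta(t)&=\sup\{\|F_\cA r\|:\ \|r\|_\Omega\le1,\ \|Fr\|\le t\},\\
\vartheta_*(t)&=\sup\{\|Fr\|:\ \|r\|_\Omega\le1,\ \|F_\cA r\|\le t\}.
\end{align*}
We always have $\vartheta(t)\to0$ as $t\to0$. Indeed, a bounded sequence with $Fr_j\to0$ tends weakly to zero, and $F_\cA$ is compact.

\subsection{Error dynamics}
The general a priori estimate is the following.

\begin{theorem}\label{thm:error}
Assume \eqref{moment}, \eqref{class}, \eqref{param} and $\chi>0$. There is a constant $p_1$, depending only on the moment in \eqref{moment}, with the following property. Let
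\[
0<\delta\le\tfrac12,\qquad0<\alpha\le\min\{\chi,\delta,1/R\},\qquad K\ge\alpha^{-p_1},\qquad m\ge K^3 .
\]
Then, with probability at least $1-C\delta$, every iterate with $Km\le nh\le m^2/K$ satisfies
\begin{align}
\|\cA u_n-f\|_\Omega^2+\|\cB u_n-g\|_\Gamma^2&\le CR^2\delta^{-1}\big(\alpha+\vartheta(\alpha)\big),\label{est:u}\\
\|v_n\|_\Omega^2&\le CR^2\delta^{-1}\big(\alpha+\vartheta_*(\alpha)\big).\label{est:v}
\end{align}
\end{theorem}

We first reduce the algorithm to a perturbation of \eqref{wave}, and then show that observability implies decay.

\subsubsection*{Reduction to a damped linear system}
Put $\ba=\sqrt M(a_j)$ and $\bc=\sqrt m(c_i)$. With the hidden parameters at their initial values, define
\[
\Phi\ba=\frac1{\sqrt M}\sum_j\ba_j\phi_{\omega_j},\qquad\Psi\bc=\frac1{\sqrt m}\sum_i\bc_i\phi_{\omega_i'},\qquad
\sA=\cA\Phi,\qquad\sB=\cB\Phi,\qquad P=\Psi^*\sA .
\]
Here $\sB$ maps into $L^2(\Gamma)$, and $\Phi,\Psi,\sA$ map into $L^2(\Omega)$. On pairs $z=(e,\bc)\in\R^M\times\R^m$ let
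\[
Jz=(P^*\bc,-Pe),\qquad Sz=(\sB^*\sB e,0).
\]
Set $\ba_j^*=M^{-1/2}a^*(\omega_j)$ and $\bar R=R\delta^{-1/2}$. If $m\ge\bar R^2$, the inequalities of Markov and Chebyshev show that, with probability at least $1-C\delta$,
\begin{gather}
\frac1M\sum_j\Lambda(\omega_j)^2\le C,\qquad|\ba^*|\le\bar R,\label{init1}\\
\|\Phi\ba^*-u^*\|_\Omega+\|\sA\ba^*-f\|_\Omega+\|\sB\ba^*-g\|_\Gamma\le\bar RM^{-1/2},\label{init2}\\
\|\sA\sA^*-F_\cA^*F_\cA\|_{HS},\quad\|\sA\sB^*-F_\cA^*F_\cB\|_{HS},\quad\|\Psi\Psi^*-F^*F\|_{HS}\ \le(\delta m)^{-1/2}.\label{init3}
\end{gather}
Each difference here is a centered average of independent variables in a Hilbert space. By \eqref{init1} we have $\|\sA\|,\|\sB\|\le C$.

\begin{lemma}\label{lem:reduce}
There is a constant $C_0$ with the following property. Let $m\ge C_0\bar R^2$, and put $\nu=\bar R^2m^{-2}$ and $T_*=m^2/(C_0\bar R)$. With probability at least $1-C\delta$, the bounds \eqref{init1}--\eqref{init3} hold and there are Lipschitz functions $z(t)=(e(t),\bc(t))$ and $J_t=-J_t^*$ on $[0,T_*]$ such that $z(0)=(-\ba^*,0)$, $J_0=J$ and
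\begin{equation}\label{ode}
\dot z=-(J_t+S)z+\zeta,\qquad|\zeta|+\|\dot J_t\|\le C\nu,\qquad\|J_t\|\le C .
\end{equation}
Moreover,
\begin{equation}\label{energy}
|z(t)|\le|\ba^*|+C\nu t\le2\bar R,\qquad\int_0^{T_*}\|\sB e\|_\Gamma^2\,dt\le C\bar R^2,
\end{equation}
and at $t=nh\le T_*$,
\begin{equation}\label{track}
\begin{gathered}
\|u_n-u^*-\Phi e\|_\Omega+\|\cA u_n-f-\sA e\|_\Omega+\|\cB u_n-g-\sB e\|_\Gamma\le C\nu,\\
\|v_n-\Psi\bc\|_\Omega\le C\nu(1+\bar Rt).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
We condition on an initialization that satisfies \eqref{init1}--\eqref{init3}. We use the coordinates
\[
Z=(\sqrt M\theta,\sqrt m\tau)=(\ba,\mathbf w,\bc,\mathbf w'),
\]
where $\mathbf w$ and $\mathbf w'$ collect the rescaled hidden parameters. In these coordinates an iteration consists of $k$ ascent steps of size $h/k$ and $\ell$ descent steps of size $h/\ell$. Let $\mathcal D$ be the convex set
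\[
|\ba|,|\bc|\le4\bar R,\qquad|\mathbf w-\mathbf w(0)|\le2\bar R .
\]

The functions $\phi_\omega(x)$, $\cA\phi_\omega(x)$, $\cB\phi_\omega(x)$ and their first two derivatives in $\omega$ are bounded by $C\Lambda(\omega)$ in operator norm. For $\phi_\omega$ the bound is $C$. On $\mathcal D$ each $\omega_j$ has moved by at most $2$, so the first bound in \eqref{init1} persists and gives $\Lambda(\omega_j)\le C\sqrt M$. The Hessian of a network is block diagonal, with one block for each neuron. Thus, on $\mathcal D$ and for every $x$, we have the following bounds up to a factor $C$:
\[
\begin{array}{c|cccc}
&\text{value}&\text{output gradient}&\text{hidden gradient}&\text{Hessian}\\\hline
u_\theta(x),\ \cA u_\theta(x),\ \cB u_\theta(x)&\bar R&1&\bar RM^{-1/2}&M^{-1/2}\\
v_\tau(x)&\bar R&1&\bar R/m&1/m
\end{array}
\]
Let $\hat G_n$ be the gradient in $Z$ of the $n$-th sampled loss, with the sign of its dual part reversed, and let $G$ be its mean. By the table, both fields are bounded by $C\bar R$ and are $C$-Lipschitz on $\mathcal D$. Their $\mathbf w$ components are at most $C\bar R^2M^{-1/2}\le C\nu$, and their $\mathbf w'$ components are at most $C\bar R^2/m$. If the ball of radius $\frac12$ about $Z_n$ lies in $\mathcal D$, all inner steps stay within $C\bar Rh$ of $Z_n$, and
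\[
Z_{n+1}=Z_n-h\hat G_n(Z_n)+O(\bar Rh^2).
\]

The sum $W_n=h\sum_{i<n}(G-\hat G_i)(Z_i)\mathbf 1_{\{Z_i\in\mathcal D\}}$ is a martingale, and $\E|W_n|^2\le C\bar R^2m^{-4}$ for $nh\le m^2$. By Doob's inequality, $|W_n|\le\nu$ for all these $n$ with probability at least $1-C\delta$. We work on this event. Let $Z(t)$ be the piecewise linear path with $Z(nh)=Z_n-W_n$, and let $z=(\ba-\ba^*,\bc)$ along this path.

We show by induction on $n$ that
\begin{equation}\label{boot}
|z(t)|\le2\bar R,\qquad|\mathbf w(t)-\mathbf w(0)|\le\bar R\qquad\text{for }t\le\min\{nh,T_*\}.
\end{equation}
Suppose this holds and $nh<T_*$. The set described in \eqref{boot} has its $1$-neighborhood in $\mathcal D$. Hence, up to time $(n+1)h$, the path stays in $\mathcal D$ and $\dot Z=-G(Z)+O(\nu)$.

Let $\Phi_t,\sA_t,\sB_t,\Psi_t$ be the operators built from the hidden parameters of $Z(t)$. The bounds above give
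\begin{gather*}
\|\Phi_t-\Phi\|+\|\sA_t-\sA\|+\|\sB_t-\sB\|\le CM^{-1/2}|\mathbf w(t)-\mathbf w(0)|\le C\bar Rm^{-2},\\
\|\dot\Psi_t\|\le C|\dot{\mathbf w}'|/m\le C\nu .
\end{gather*}
The equations for the output weights are
\[
\dot\ba=-\sB_t^*(\sB_t\ba-g)-\sA_t^*\Psi_t\bc+O(\nu),\qquad\dot\bc=\Psi_t^*(\sA_t\ba-f)+O(\nu).
\]
By \eqref{init2} they have the form \eqref{ode}, where $J_t$ is $J$ with $P$ replaced by $\Psi_t^*\sA$. Since $J_t$ is skew,
\[
\frac12\frac d{dt}|z|^2=-\|\sB e\|_\Gamma^2+\zeta\cdot z .
\]
Thus $|z(t)|\le|\ba^*|+C\nu t$. Also $|\mathbf w(t)-\mathbf w(0)|\le C\nu t$. As $\nu T_*=\bar R/C_0$, the induction closes if $C_0$ is large. Integrating the energy identity gives the second bound in \eqref{energy}. Finally, \eqref{track} follows from $|Z_n-Z(nh)|\le\nu$, the table, the operator bounds and \eqref{init2}.
\end{proof}

\subsubsection*{From observability to decay}
We shall need times $T\gg m$, for which the bound $C\nu T^2$ on $\int_0^T\|J_t-J\|\,dt$ is large. So we cannot simply compare $z$ with the solution of the frozen system. We use instead the Fourier transform in time, as in the resolvent approach to control of Burq and Zworski \cite{BZ}, together with the near monotonicity of the velocity.

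\begin{lemma}\label{lem:decay}
In the setting of Lemma \ref{lem:reduce}, suppose that $0<\kappa,s\le1$ and
\begin{equation}\label{obs}
\kappa|x|\le|(P^*P-\lambda)x|+\|\sB x\|_\Gamma\qquad\text{for all }x\in\R^M,\ \lambda\ge s^2 .
\end{equation}
Then, for $1\le T\le t\le T_*$,
\[
|(J+S)z(t)|\le C\bar R\big(s+\kappa^{-1}(T^{-1/2}+\nu T)+\nu t\big).
\]
\end{lemma}

\begin{proof}
We claim that for every $\xi\in\R$ and every complex vector $z=(e,\bc)$,
\begin{equation}\label{resolvent}
|Jz|\le s|z|+C\kappa^{-1}\big(|(J+i\xi)z|+\|\sB e\|_\Gamma\big).
\end{equation}
Write $(J+i\xi)z=r=(r_1,r_2)$. If $|\xi|\le s$, the claim is the triangle inequality. If $|\xi|\ge2\|J\|$, then $|Jz|\le\|J\||z|\le|r|$. In the remaining range we use
\[
(P^*P-\xi^2)e=i\xi r_1-P^*r_2 .
\]
By \eqref{obs}, applied to real and imaginary parts, $|e|\le C\kappa^{-1}(|r|+\|\sB e\|_\Gamma)$. Since $P^*\bc=r_1-i\xi e$, we also have $|Jz|\le C|e|+|r|$. This proves \eqref{resolvent}.

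Let $\psi(t)=\sin(\pi t/T)$ on $[0,T]$ and $\psi=0$ elsewhere. Then
\[
(\partial_t+J)(\psi z)=\dot\psi z-\psi Sz-\psi(J_t-J)z+\psi\zeta .
\]
By \eqref{ode} and \eqref{energy}, the right side has norm at most $C\bar R(1+\nu T^{3/2})$ in $L^2(\R)$. We apply \eqref{resolvent} to the Fourier transform of $\psi z$. Plancherel's theorem and \eqref{energy} give
\[
\|\psi(J+S)z\|_{L^2(\R)}\le C\bar R\big(s\sqrt T+\kappa^{-1}(1+\nu T^{3/2})\big).
\]
Since $\|\psi\|_{L^2}^2=T/2$, there is a time $t_0\in[0,T]$ with
\[
|(J+S)z(t_0)|\le C\bar R\big(s+\kappa^{-1}(T^{-1/2}+\nu T)\big).
\]

The vector $y=(J_t+S)z$ satisfies $\dot y=-(J_t+S)y+\dot J_tz+(J_t+S)\zeta$. As $y\cdot(J_t+S)y\ge0$, we get $|y(t)|\le|y(t_0)|+C\bar R\nu t$. The lemma follows because $|y-(J+S)z|\le C\bar R\nu t$ on $[0,t]$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:error}.}
We condition on initial parameters $(\omega_j)$ for which \eqref{init1} and the second bound in \eqref{init3} hold. Let $C_1\ge1$ be a constant that bounds $\|\sA\|$ and $\|\sB\|$, and put $q=C_1^{-1}\sA^*\phi_{\omega'}$ with $\omega'\sim\mu$. Then
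\[
|q|\le1,\qquad q\cdot x=F(\sA x/C_1)(\omega'),\qquad P^*P=C_1^2\Sigma_m .
\]
Lemma \ref{lem:product} gives \eqref{product} with $p=2p_0$. Choose a unit vector $\psi\in L^2(\Gamma)$ with $\|FF_\cA^*F_\cB\psi\|=\chi$, and put $b=\sB^*\psi/C_1$. Then $|b|\le1$ and $|b\cdot x|\le\|\sB x\|_\Gamma$. If $p_1$ is large, \eqref{init3} gives
\[
b\cdot\Sigma b=C_1^{-4}\|F\sA\sB^*\psi\|^2\ge\frac{\chi^2}{4C_1^4}.
\]
We apply Theorem \ref{thm:obs} with $\alpha_0\alpha^4/(4C_1^4)$ in place of $\alpha$. With probability at least $1-\delta$, it yields \eqref{obs} with $s=\alpha^2$ and $\kappa=\alpha^{C}m^{-1/2}$. Here the exponent $C$ does not depend on $p_1$.

We intersect this event with the one in Lemma \ref{lem:reduce}, and take $T=Km$ in Lemma \ref{lem:decay}. For $t\le m^2/K$, the condition $m\ge K^3$ gives
\[
\kappa^{-1}(T^{-1/2}+\nu T)+\nu t\le3\alpha^{-C}\bar R^2K^{-1/2}.
\]
Recall that $\bar R\le\alpha^{-3/2}$. If $p_1$ is large, the right side is at most $\alpha^2$, and also $m\ge C_0\bar R^2$, $m^2/K\le T_*$ and $(\delta m)^{-1/2}\le\alpha^2$. Hence $|(J+S)z(t)|\le C\bar R\alpha^2$ for $Km\le t\le m^2/K$. Since $\|\sB e\|_\Gamma^2=z\cdot(J+S)z$, it follows that
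\begin{equation}\label{weak}
\|\sB e\|_\Gamma+|Pe|+|P^*\bc|\le C\bar R\alpha .
\end{equation}

Let $r=\sA e$. Then $\|r\|_\Omega\le C\bar R$ and $\Psi^*r=Pe$. By \eqref{init3} and \eqref{weak}, $\|Fr\|\le C\bar R\alpha$. Therefore $\|F_\cA r\|\le C\bar R\,\vartheta(\alpha)$. Using \eqref{init3} again,
\[
\|r\|_\Omega^2=e\cdot\sA^*r\le2\bar R\,|\sA^*r|\le C\bar R^2\big(\alpha+\vartheta(\alpha)\big).
\]
In the same way, $v=\Psi\bc$ satisfies $\sA^*v=P^*\bc$. Hence $\|F_\cA v\|\le C\bar R\alpha$, and
\[
\|v\|_\Omega^2=\bc\cdot\Psi^*v\le C\bar R^2\big(\alpha+\vartheta_*(\alpha)\big).
\]
Together with \eqref{track} and \eqref{weak}, these bounds give \eqref{est:u} and \eqref{est:v}. \qed

\subsection{Error bounds}
We now estimate $\chi$, $\vartheta$ and $\vartheta_*$ for $\rho=\mu$.

\begin{lemma}\label{lem:chi}
There is an absolute constant $c>0$ with the following property. If $\rho=\mu$, $\cB u=u$, $A_2\ge\lambda I$ with $\lambda>0$, $A_0\ge0$ and $|A_1|\le c\lambda d$, then $\chi\ge c\lambda$.
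\end{lemma}

\begin{proof}
For $|s|,|t|\le1$ let $k_j(s,t)=\frac16\int_{-3}^3\sigma^{(j)}(s+\beta)\sigma(t+\beta)\,d\beta$. With $s=w\cdot x$ and $t=w\cdot y$,
\[
\mathcal C(x,y)=\E_w\big[-(w\cdot A_2w)k_2+(A_1\cdot w)k_1+A_0k_0\big].
\]
Integration by parts gives
\[
-6k_2\ge\int_{-3}^3\frac{4\,d\beta}{\big(\cosh(s+t+2\beta)+\cosh(s-t)\big)^2}-\frac2{\cosh^22}.
\]
The integrand is positive. It is at least $\cosh^{-2}2$ on the interval $|s+t+2\beta|\le2$, which has length $2$ and lies in $[-2,2]$. So $-k_2$ is positive, and by compactness it is bounded below by an absolute constant.

Next, $1-\sigma(s+\beta)\sigma(t+\beta)$ is positive, and its integral over $\beta\in\R$ is $2(s-t)\coth(s-t)\le4\coth2<6$. Thus $k_0>0$. Finally, $k_1(0,0)=0$, so $|k_1|\le C(|s|+|t|)$. Since $\E ww^T=I/(3d)$, we conclude that
\[
\mathcal C(x,y)\ge c'\lambda-C|A_1(x)|/d\ge c'\lambda/2
\]
if $c$ is small. Hence $r=F_\cA^*F_\cB1\ge c'\lambda/2$ in $\Omega$, and $Fr\ge\frac12c'\lambda\tanh1$ on the set $\{\beta\ge2\}$, which has measure $\frac16$.
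\end{proof}

\begin{lemma}\label{lem:moduli}
Let $\rho=\mu$ and $0<t\le1$. If $\cA=-\Delta$, then $\vartheta(t)+\vartheta_*(t)\le Ct^c$. If the entries of $A_2,A_1,A_0$ are polynomials of degree at most $s$, bounded by $1$ on the unit ball, then $\vartheta(t)\le(2d)^{C_s}t^{c_s}$, where $C_s,c_s>0$ depend only on $s$.
\end{lemma}

\begin{proof}
Let $\|r\|_\Omega\le1$ and write $F_jr=\partial_\beta^jFr$. On an interval of length $L$, the interpolation inequality
\[
\|\varphi'\|_{L^2}^2\le C\big(L^{-2}\|\varphi\|_{L^2}^2+\|\varphi\|_{L^2}\|\varphi''\|_{L^2}\big)
\]
holds. We apply it in $\beta$ and in each coordinate $w_i$. The derivatives of $Fr$ are bounded and $\partial_{w_i}Fr=F_1(x_ir)$, so
\begin{equation}\label{interp}
\|F_1r\|^2\le C\|Fr\|,\qquad\|F_2r\|^2\le C\|F_1r\|,\qquad\|F_1(x_ir)\|^2\le Cd\,\|Fr\| .
\end{equation}
We also claim the reverse bound
\begin{equation}\label{reverse}
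\|Fr\|\le C\|F_2r\|^c .
\end{equation}
Fix $w$, and put $z=\tanh\beta$ and $y=\tanh(w\cdot x)$. Then $|y|\le\tanh1<0.77$, and
\[
\sigma''(w\cdot x+\beta)=-2(1-z^2)\frac{(y+z)(1-y^2)}{(1+yz)^3}.
\]
So $F_2r(w,\beta)=(1-z^2)\varphi(z)$ for all real $\beta$, where $\varphi$ is holomorphic and bounded by $C$ for $|z|<1.2$. Let $Q=\max_{[-1,1]}|\varphi|$. Lemma \ref{lem:log} with $I=[-\frac12,\frac12]$, and Jensen's inequality, give $Q\le C\|F_2r(w,\cdot)\|_{L^2(-3,3)}^c$ with $c\le1$.

Since $F_1r\to0$ as $\beta\to\pm\infty$, we have $|F_1r|\le Q(1-\tanh|\beta|)$. Hence $Fr(w,\cdot)$ has total variation at most $CQ$ on $\R$. Its limits at $\pm\infty$ are negatives of each other, so $|Fr(w,\cdot)|\le CQ$. Integrating the square in $w$ and using Jensen's inequality proves \eqref{reverse}.

For $\cA=-\Delta$ we have $F_\cA r=-|w|^2F_2r$, so \eqref{interp} gives $\vartheta(t)\le Ct^{1/4}$. If $|w|\le a$, then at least half of the coordinates satisfy $\sqrt d\,|w_i|\le\sqrt2a$. By Markov's inequality, $\mu(|w|\le a)\le Ca$. Therefore
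\[
\|F_2r\|^2\le a^{-4}\|F_\cA r\|^2+Ca .
\]
Taking $a=t^{2/5}$ and using \eqref{reverse} bounds $\vartheta_*(t)$.

For polynomial coefficients, \eqref{interp} and \eqref{reverse} give $\|F(x_ir)\|\le C(d\|Fr\|)^{c/4}$. We iterate this to bound $\|F_j(\mathfrak mr)\|$ for $j\le2$ and every monomial $\mathfrak m$ of degree at most $s$. The function $F_\cA r$ is a combination of at most $(2d)^{C_s}$ such terms. Their coefficients are bounded in terms of $s$, as one sees by restricting a polynomial to the at most $s$ variables that occur in $\mathfrak m$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\varepsilon,\delta\in(0,\frac12]$. Assume \eqref{param} and $m\ge K^3$. In each of the cases below, Algorithm \ref{alg} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{final}
\|\cA u_n-f\|_\Omega+\|\cB u_n-g\|_\Gamma\le\varepsilon\qquad\text{for every $n$ with }Km\le nh\le m^2/K .
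\end{equation}
\begin{enumerate}
\item[(i)] $\cA=-\Delta$, $\cB u=u$, \eqref{class} holds with $\rho=\mu$, and $K\ge(R/\varepsilon\delta)^C$ with an absolute constant $C$. In this case also $\|v_n\|_\Omega\le\varepsilon$. If $\Omega$ is convex and $\Gamma=\partial\Omega$, then
\[
\|u_n-u^*\|_\Omega\le\big(|\partial\Omega|/|\Omega|\big)^{1/2}\varepsilon .
\]
\item[(ii)] $\cA$ has polynomial coefficients of degree at most $s$ as in Lemma \ref{lem:moduli}, \eqref{class} holds with $\rho=\mu$, $\chi>0$, and $K\ge\big(dR/(\varepsilon\delta\min\{\chi,1\})\big)^{C_s}$.
\item[(iii)] $\cA$ and $\cB$ are any nonzero operators of the form \eqref{pde}, $\rho$ is the law from Lemma \ref{lem:smooth}, $u^*$ extends to a smooth function on $\R^d$, and $K$ is large enough in terms of $\varepsilon$, $\delta$ and the problem.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:error} with $\delta/C$ in place of $\delta$, and choose $\alpha$ so small that the right side of \eqref{est:u} is at most $\varepsilon^2/2$. In case (i), Lemmas \ref{lem:chi} and \ref{lem:moduli} allow $\alpha=(\varepsilon\delta/R)^C$, and this choice also controls \eqref{est:v}. Case (ii) follows from the second part of Lemma \ref{lem:moduli}. In case (iii), Lemma \ref{lem:smooth} gives \eqref{class} and $\chi>0$, and $\vartheta(\alpha)\to0$ as $\alpha\to0$.

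It remains to bound $r=u_n-u^*$ on a convex domain. The inequality below is stable under approximation of $\Omega$ by smooth convex domains, so we may assume that $\Omega$ is smooth. Let $-\Delta\psi=1$ in $\Omega$ and $\psi=0$ on $\partial\Omega$. Comparison with the unit ball gives $0\le\psi\le1/(2d)$. Comparison with a supporting slab of width $2$ gives $0\le-\partial_n\psi\le1$. By Green's formula,
\[
\int_\Omega r^2=-\int_{\partial\Omega}r^2\partial_n\psi-\int_\Omega\psi\,\Delta(r^2)\le\int_{\partial\Omega}r^2+\frac1d\int_\Omega|r||\Delta r| .
\]
Hence $\|r\|_\Omega\le(|\partial\Omega|/|\Omega|)^{1/2}\|r\|_\Gamma+d^{-1}\|\Delta r\|_\Omega$. The divergence theorem gives $|\partial\Omega|/|\Omega|\ge d$, and the claim follows.
\end{proof}

\begin{remark}
In case (i), take $m=\lceil K\rceil^3$, the parameters listed after \eqref{param}, $N=N_b=1$ and $n=\lceil Km^7\rceil$. A gradient step costs $O(dM)$ operations, so the total cost is $d\,(R/\varepsilon\delta)^C$. The ratio $|\partial\Omega|/|\Omega|$ is $d$ for the unit ball and $d^{3/2}$ for the inscribed cube. On these domains the cost of a prescribed $L^2$ error is therefore polynomial in $d$ whenever $R$ is. By Lemma \ref{lem:chi}, case (ii) gives the same conclusion for the unnormalized loss of \cite{HL}.
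\end{remark}

\begin{remark}
No condition in Theorem \ref{thm:main} involves the trained networks. Any stability estimate for \eqref{pde} with $L^2$ data turns \eqref{final} into a bound on $u_n-u^*$. For the Poisson problem on a smooth domain, this includes the $H^{1/2}(\Omega)$ norm used in \cite{HL}.
\end{remark}

\section{An oscillating example}

The training time $Km$ in Theorem \ref{thm:main} grows with the width of the multiplier network. This growth is necessary, already for the Poisson equation in one dimension with a Robin condition of the kind considered in \cite{HL}.

\begin{theorem}\label{thm:example}
Let $d=1$ and $\rho=\mu$. There are $x_0,B_0\in(0,1)$, $s_1>0$, and a problem
\[
-u''=f\quad\text{in }\Omega=(-x_0,x_0),\qquad B_0u+\partial_nu=0\quad\text{on }\partial\Omega,
\]
with $\chi>0$ and with a solution $u^*\ne0$ satisfying \eqref{class} for $R=4$, such that the following holds. For every $\delta>0$ there is a constant $C_\delta$ such that, if $m\ge C_\delta$ and \eqref{param} holds, then with probability at least $1-\delta$,
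\begin{equation}\label{oscillate}
\big\|u_n-\big(1-\cos(\hat s\,nh)\big)u^*\big\|_\Omega\le C_\delta\Big(\frac{1+nh}m\Big)^{1/4}\qquad\text{for all }nh\le m .
\end{equation}
Here $\hat s$ depends only on the initialization, and $|\hat s-s_1|\le C_\delta m^{-1/2}$.
\end{theorem}

Thus the iterates swing between $0$ and $2u^*$ until the training time is a fixed fraction of $m$. As $m\to\infty$ they converge, on bounded time intervals, to the periodic function $(1-\cos s_1t)u^*$. On the other hand, Theorem \ref{thm:main}(ii) applies to this problem, and gives residual $\varepsilon$ at time $Km$ with $K$ independent of $m$.

\begin{proof}
\emph{An undamped mode.} The operator $\mathcal P=FF_\cA^*$ on $L^2(\mu)$ has kernel $(\phi_{\omega'},\cA\phi_\omega)_\Omega$, and does not depend on $B_0$. As $x_0\to0$, this kernel converges uniformly to the rank one kernel $-\sigma(\beta')w^2\sigma''(\beta)$. For small $x_0$, the largest singular value $s_1$ of $\mathcal P$ is therefore simple, and $\|\mathcal P\|_{HS}^2<\frac32s_1^2$.

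Let $a^*$ be the corresponding unit right singular vector. It is a continuous function. With a suitable sign, it converges in $L^2(\mu)$ to $-w^2\sigma''(\beta)/n_0$, where $n_0=\|w^2\sigma''\|$. The reflection $w\mapsto-w$ commutes with $\mathcal P$, so $a^*$ is even or odd in $w$. Being close to an even function, it is even.

Put $u^*=\int a^*\phi_\omega\,d\mu$ and $f=-(u^*)''=F_\cA^*a^*$. Then $u^*$ is even, its derivatives are bounded uniformly in $x_0$, and as $x_0\to0$,
\[
u^*(0)\to-\frac1{n_0}\int w^2\sigma''(\beta)\sigma(\beta)\,d\mu>0,\qquad(u^*)''(0)\to-n_0<0 .
\]
So $B_0:=-(u^*)'(x_0)/u^*(x_0)$ is positive and of order $x_0$, and $\cB u^*=0$ at both endpoints.

To see that $\chi>0$, note that the kernel \eqref{kernel} satisfies
\[
\partial_x\mathcal C(0,x_0)\to-\int w^4\sigma'''(\beta)\sigma'(\beta)\,d\mu .
\]
This limit is positive, because $\int_{-3}^3\sigma'''\sigma'=2\sigma''(3)\sigma'(3)-\int_{-3}^3(\sigma'')^2<0$. We now fix a small $x_0$. From here on, constants may depend on $\delta$.

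\emph{The mode at finite width.} We work on the event of Lemma \ref{lem:reduce}, with $\delta/C$ in place of $\delta$. Since $a^*$ is bounded, we may also assume that $|\ba^*|=1+O(M^{-1/2})$. The $j$-th entry of $\sA^*F^*Ff$ is $M^{-1/2}(\mathcal P^*\mathcal Pa^*)(\omega_j)=s_1^2\ba_j^*$. Hence \eqref{init2} and \eqref{init3} give
\[
P^*P\ba^*=s_1^2\ba^*+O(m^{-1/2}),\qquad\tr P^*P=\|\mathcal P\|_{HS}^2+O(m^{-1/2}).
\]
So $P^*P$ has an eigenvalue $\hat s^2=s_1^2+O(m^{-1/2})$. For large $m$, all its other eigenvalues are below $\frac23s_1^2$. The corresponding unit eigenvector can thus be chosen so that $e_1=\ba^*+O(m^{-1/2})$. Since $g=0$, \eqref{init2} gives
\[
\|\sB e_1\|_\Gamma=O(m^{-1/2}).
\]

\emph{The dynamics.} Let $\bc_1=Pe_1/\hat s$ and $X(t)=e(t)\cdot e_1+i\,\bc(t)\cdot\bc_1$. Then $X(0)=-1+O(m^{-1/2})$, and \eqref{ode} gives
\[
\dot X=i\hat sX-(\sB e,\sB e_1)_\Gamma+O\big((1+t)m^{-2}\big).
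\]
Put $\varepsilon_t=((1+t)/m)^{1/2}$. By \eqref{energy} and the Cauchy--Schwarz inequality, the boundary term integrates over $[0,t]$ to $O(\varepsilon_t)$ in absolute value. Hence $X(t)=-\exp(i\hat st)+O(\varepsilon_t)$ for $t\le m$.

By \eqref{energy} we also have $|z(t)|^2\le1+O(1/m)$ for $t\le m$. Therefore
\[
|e-(e\cdot e_1)e_1|^2\le|z|^2-|X|^2\le C\varepsilon_t .
\]
It follows that $e(t)=-\cos(\hat st)\,\ba^*+O(\varepsilon_t^{1/2})$. Now \eqref{oscillate} follows from \eqref{track} and \eqref{init2}.
\end{proof}

\section{Concluding remarks}

We have shown that the boundary term of the inf-sup loss is enough to make plain descent--ascent reach any prescribed accuracy, although the loss has no curvature in the multiplier. The estimate is a priori, holds for the last iterate, and includes the errors of approximation, sampling and training. The damping of the worst modes comes from the finite width of the multiplier network, so a wider multiplier network can slow down training.

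The analysis has several limitations. It treats linear equations and two-layer networks with zero initial output weights, and the solution network is much wider than the multiplier network. The hidden weights move little, so the relevant norm of the solution is a kernel norm and not a Barron norm. The guarantee holds on the time interval $[Km,m^2/K]$ and says nothing about $n\to\infty$ at fixed width. The exponents are large and have not been optimized. Deep networks, nonlinear equations and the adaptive optimizer used in the experiments of \cite{HL} are not covered.

\appendix
\section*{Appendix}

We prove two lemmas used above. The first is a classical fact of potential theory.

\begin{lemma}\label{lem:log}
Let $D\subset\mathbb C$ be an open disc or rectangle, let $I\subset D$ be a compact segment, and let $E\subset D$ be compact. There is a constant $C=C(D,I,E)\ge1$ such that every holomorphic $\varphi$ on $D$ with $|\varphi|\le1$ satisfies
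\[
\frac1{|I|}\int_I\log|\varphi|\ge C\log|\varphi(z)|\qquad\text{for all }z\in E .
\]
\end{lemma}

\begin{proof}
Let $\varphi\not\equiv0$. By the Riesz decomposition, $-\log|\varphi|=H+\sum_jG(\cdot,z_j)$. Here $H\ge0$ is harmonic, $G$ is the Green function of $D$, and $z_j$ are the zeros of $\varphi$. It suffices to bound the mean of each term over $I$ by $C$ times its value at $z$.

Fix a connected open set $D'$ containing $I\cup E$, with compact closure in $D$. For $H$, and for $G(\cdot,z_j)$ with $z_j\notin D'$, the bound is Harnack's inequality on $D'$. For $z_j\in D'$, the mean of $G(\cdot,z_j)$ over $I$ is uniformly bounded, while $G(z,z_j)$ is bounded below by a positive constant.
\end{proof}

The second lemma rests on the ridgelet representation \cite{Ca}.

\begin{lemma}\label{lem:smooth}
Let $\rho_0$ be the law with density proportional to $(1+|\omega|)^{-d-10}$. If $\rho\ge\frac12\rho_0$, then every smooth function on $\R^d$ has a representation \eqref{class} in a neighborhood of $\overline\Omega$, for some $R<\infty$. If $\cA$ and $\cB$ are nonzero, there is a law $\rho\ge\frac12\rho_0$ that satisfies \eqref{moment} and $\chi>0$.
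\end{lemma}

\begin{proof}
We may assume that $u\in C_c^\infty(\R^d)$. Take $0\le\psi\in C_c^\infty(1,2)$ with $\psi\ne0$, and put
\[
\gamma(w,\beta)=\int\hat u(tw)e^{-it\beta}\psi(t)\,dt .
\]
Integration by parts in $t$ shows that $\gamma$ decays faster than every power of $|\omega|$. Away from the origin, the Fourier transform of $\sigma$ is $\hat\sigma(t)=-i\pi/\sinh(\pi t/2)$. Integrating first in $\beta$ and then in $w$, we obtain
\[
\int\gamma(\omega)\phi_\omega(x)\,d\omega=\iint\hat u(tw)e^{itw\cdot x}\hat\sigma(t)\psi(t)\,dt\,dw=c_\psi u(x),
\]
where $c_\psi=(2\pi)^d\int t^{-d}\hat\sigma\psi\,dt\ne0$. The density $d\omega/d\rho$ grows at most polynomially. So $a^*=\operatorname{Re}(\gamma/c_\psi)\,d\omega/d\rho$ satisfies \eqref{class}.

If $\cA$ and $\cB$ are nonzero, each of them is nonzero on some polynomial. By the representation, the real analytic functions $\omega\mapsto\|\cA\phi_\omega\|_\Omega^2$ and $\omega\mapsto\|\cB\phi_\omega\|_\Gamma^2$ do not vanish identically. Hence both are nonzero at some point $\omega_*$. The kernel \eqref{kernel} is linear in $\rho$, and it is nonzero for the point mass at $\omega_*$. It is therefore nonzero either for $\rho_0$ or for the average of $\rho_0$ and this point mass. Both laws satisfy \eqref{moment}.
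\end{proof}

\end{document}
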